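# Information carried by the sample eigenvectors of a multivariate normal distribution –finite-sample view–

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much Fisher information is lost when the eigenvalues of a $p\times p$ Wishart matrix with $n$ degrees of freedom are discarded and only its ordered eigenvectors are kept. For every simple population spectrum we prove that 1) the sample eigenvectors retain at least one half of the information on the population eigenvectors, in every direction and for all $n$ and $p$, and one half is the best possible constant, 2) of the $p(p+1)/2$ dimensions of information on the covariance matrix, at most $p$ are lost, 3) when $p/n$ stays away from one, the loss on the population eigenvectors is at most a constant multiple of its asymptotic expression by embedding curvature, 4) when the condition number is bounded and $n=o(p^2)$, the sample eigenvectors retain, on average over the coordinates, almost all the information on the population eigenvalues as well.

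MSC(2020) *Subject Classification*: Primary 62H25; Secondary 62B10, 62B11

*Key words and phrases:* information loss, Fisher information metric, embedding curvature, Wishart distribution, principal components.

## 1 Introduction

Let $x_1,\dots,x_n$ be independent samples from $N(0,\Sigma)$ in dimension $p\ge2$, where
$$\Sigma=\Gamma\Lambda\Gamma^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_p),\qquad \lambda_1>\dots>\lambda_p>0,$$
and $\Gamma$ is orthogonal. Any $n\ge1$ is allowed. With $m=\min(n,p)$, the sufficient statistic is
$$S=\sum_{j=1}^n x_jx_j^\top=\sum_{i=1}^m l_ih_ih_i^\top,\qquad l_1>\dots>l_m>0\quad\text{a.s.}$$
It splits into the sample eigenvalues $l=(l_1,\dots,l_m)$ and the ordered sample eigenvectors $H=(\pm h_1,\dots,\pm h_m)$.

Sheena [14] computed the information on $\lambda$ that is lost by keeping only $l$, for fixed $\Sigma$ and $n\to\infty$. His expression diverges as two population eigenvalues approach each other. In a closing remark he turned to $H$. He observed that its information on $\Gamma$ vanishes at a multiple eigenvalue, and took this to speak against inference based on $H$ alone.

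However, the information in the whole of $S$ vanishes in the same direction at such a point. This suggests a question: *what fraction of the information on $\Gamma$ does $H$ retain, and can this fraction be small?* We show that it is never less than one half. No condition on the sample size, the dimension or the gaps between the eigenvalues is needed. The corresponding statement for $l$ and $\lambda$ is false with any positive constant.

The answer was known in two extreme cases. For fixed $\Sigma$ and $n\to\infty$, $H$ is the maximum likelihood estimator of $\Gamma$ and is efficient (Anderson [2]). Its limiting loss follows from the theory of Efron [7] and Amari [1]. For $n=1$, $H$ has the angular central Gaussian distribution, and the fraction is $p/(p+2)$ (Tyler [17]).

Other aspects of $H$ have been widely studied. See Sugiyama [15] for its exact distribution when $p=2$, Takemura and Sheena [16] for widely dispersed eigenvalues, Ledoit and Péché [10] and Monasson and Villamaina [11] for high dimensions, and Paindaveine et al. [12] for tests near a multiple eigenvalue. Wahl [19] gives finite-sample lower bounds for the estimation of $\Gamma$ from the information in $S$. We know of no earlier comparison between the information in $H$ and in $S$ that is uniform in $n$, $p$ and $\lambda$. The comparison is relevant to distributed principal component analysis, where each site reports eigenvectors only (Fan et al. [8]).

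Section 2 describes the metric based on $H$. Section 3 treats the information on $\Gamma$. It contains the main result (Section 3.1) and the bound by embedding curvature (Section 3.2). Section 4 treats the information on $\lambda$, and Section 5 states what remains open. The proofs are in the Appendix.

## 2 Metric Based on the Sample Eigenvectors

We use the spectral coordinate $(\lambda,u)$ of [14]. Near a given point, write $\Sigma=\Gamma e^{U}\Lambda e^{-U}\Gamma^\top$, where $U$ is skew-symmetric with entries $u_{st}$, $s<t$. Fixing $\lambda$ gives a submanifold $\mathcal A(\lambda)$, and fixing $\Gamma$ gives a submanifold $\mathcal M(\Gamma)$.

Let $g(T)$ be the Fisher information metric based on a statistic $T$, evaluated at $u=0$. By Proposition 1 of [14], $g(S)$ is diagonal, with
$$g_{ss}(S)=\frac{n}{2\lambda_s^2},\qquad g_{(s,t)(s,t)}(S)=\frac{n(\lambda_s-\lambda_t)^2}{\lambda_s\lambda_t}.$$
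The information loss of $H$ is $\Delta g(H)=g(S)-g(H)$. We define the relative losses
$$R_s=\frac{\Delta g_{ss}(H)}{g_{ss}(S)},\qquad R_{st}=R_{ts}=\frac{\Delta g_{(s,t)(s,t)}(H)}{g_{(s,t)(s,t)}(S)}.$$
They lie in $[0,1]$ and do not depend on $\Gamma$.

Put
$$v_i=(v_{1i},\dots,v_{pi})^\top=\sqrt{l_i}\,\Lambda^{-1/2}\Gamma^\top h_i,\qquad W=\sum_{i=1}^m v_iv_i^\top,\qquad Q_{st}=\sum_{i=1}^m\frac{v_{si}^2v_{ti}^2}{|v_i|^2}.$$
Then $W$ has the Wishart distribution $W_p(n,I)$, and
$$\sum_{t=1}^pQ_{st}=W_{ss}.\tag{1}$$

**Proposition 1.** *The components $g_{a(s,t)}(H)$ vanish, and so do $g_{(s,t)(s',t')}(H)$ for $(s,t)\ne(s',t')$. Moreover*
$$R_{st}=\frac1nE\operatorname{Var}(W_{st}\mid H)\le\frac2nEQ_{st},\qquad R_s=\frac1{2n}E\operatorname{Var}(W_{ss}\mid H)\le\frac1nEQ_{ss}.\tag{2}$$
*Both inequalities are equalities when $n=1$.*

Thus $\mathcal A$ and $\mathcal M$ remain orthogonal under $g(H)$. Treating $\lambda$ as a nuisance parameter causes no further loss on $\Gamma$. Since $EW_{ss}=n$, (1) and (2) give the next result.

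**Corollary 1.** *For every $s$ we have $2R_s+\sum_{t\ne s}R_{st}\le2$. Consequently*
$$\operatorname{tr}\{g(S)^{-1}g(H)\}\ge\frac{p(p-1)}2 .$$
*Equality holds in both statements when $n=1$.*

The same trace for $S$ is $p(p+1)/2$. Each population eigenvector can rotate in $p-1$ directions, and its relative losses in these directions add up to at most two.

## 3 Information on $\Gamma$

### 3.1 Relative information loss

Corollary 1 still allows all the information in one direction to be lost. This does happen for the sample eigenvalues. At $\lambda_s=\lambda_t$, symmetry gives $E[W_{ss}-W_{tt}\mid l]=0$. Hence the fraction of the information on $\log(\lambda_s/\lambda_t)$ retained by $l$ tends to zero at such a point. Our main result excludes this for the sample eigenvectors.

**Proposition 2.** *For all $n\ge1$, $p\ge2$, $\lambda$ and $s<t$, we have $R_{st}\le1/2$. Equivalently,*
$$\tfrac12\,g(S)\le g(H)\le g(S)$$
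*as quadratic forms on the tangent space of $\mathcal A(\lambda)$. The equality $R_{st}=1/2$ holds if and only if $(n,p)=(1,2)$.*

Suppose that several sites draw independent samples from $N(0,\Sigma)$ and each reports only its $H$. Whatever the local sample sizes, the Cramér–Rao bound for any smooth function of $\Gamma$ is then at most twice the bound for the pooled data.

The proof rests on a deterministic inequality for a rotating rank-two perturbation of an arbitrary symmetric matrix (Lemma 2). The constant comes from the area of a half disc.

The relative loss can be computed exactly in two limits. Put $\nu_i=n+p+1-2i$. These numbers are also the divisors in Stein's estimator of $\lambda$.

**Proposition 3.** *(i) Fix $n\ge p$ and let $\lambda_{j+1}/\lambda_j\to0$ for all $j$. Then both inequalities in (2) become equalities in the limit, and for $s<t$,*
$$R_{st}\to\frac2n\Big(\frac{n-s+1}{\nu_s+2}+\sum_{i<s}\frac1{\nu_i+2}\Big).\tag{3}$$

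*(ii) Fix $n\ge1$ and $p=2$, and let $\lambda_2/\lambda_1\to1$. Then*
$$1-R_{12}\to\frac\pi4\cdot\frac{(E\chi_n)^2}{n}<\frac\pi4,$$
*where $\chi_n$ is a chi variable with $n$ degrees of freedom.*

By (i), Corollary 1 is sharp for every $n\ge p$. By (ii), no assumption on the sample size can raise the retained fraction in Proposition 2 above $\pi/4$. For $p=2$ the limits of $1-R_{12}$ are as follows.

| | $n=1$ | $n=2$ | $n=3$ | $n\to\infty$ |
|---|---|---|---|---|
| $\lambda_2/\lambda_1\to0$ | $1/2$ | $3/5$ | $2/3$ | $1$ |
| $\lambda_2/\lambda_1\to1$ | $1/2$ | $\pi^2/16$ | $2/3$ | $\pi/4$ |

### 3.2 Information loss and embedding curvature

For fixed $\Sigma$ and $n\to\infty$, Amari's formula for the information loss ([1], quoted in Section 4.2 of [14]) applies to $H$ with the roles of $\mathcal A$ and $\mathcal M$ interchanged. The level sets $\mathcal M$ of $H$ are orthogonal to $\mathcal A$ and have zero embedding curvature under the mixture connection [14]. Hence only the $e$-curvature of $\mathcal A$ contributes.

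The components of this curvature are $-\frac12\operatorname{tr}(\partial_{(s,t)}\partial_{(s',t')}\Sigma^{-1}\,\partial_a\Sigma)$. They equal $\pm(\lambda_s^{-1}-\lambda_t^{-1})$ when $(s',t')=(s,t)$ and $a\in\{s,t\}$, and vanish otherwise. The formula therefore gives the limit of $\Delta g_{(s,t)(s,t)}(H)$ as
$$B_{st}=\Big(\frac1{\lambda_s}-\frac1{\lambda_t}\Big)^2(2\lambda_s^2+2\lambda_t^2)\frac{\lambda_s\lambda_t}{(\lambda_s-\lambda_t)^2}=2\Big(\frac{\lambda_s}{\lambda_t}+\frac{\lambda_t}{\lambda_s}\Big).$$

Unlike the asymptotic loss of $l$, this quantity is bounded near a multiple eigenvalue. It also controls the exact loss, even when $H$ is far from $\Gamma$. The proof does not use the asymptotic formula.

**Proposition 4.** *For all $n\ne p$, $\lambda$ and $s<t$,*
$$\Delta g_{(s,t)(s,t)}(H)\le\frac{250}{(1-\sqrt{p/n})^2}\,B_{st}.$$

Together with Proposition 2, this gives
$$R_{st}\le\min\Big\{\frac12,\ \frac{500}{(\sqrt n-\sqrt p)^2}\cdot\frac{\lambda_s^2+\lambda_t^2}{(\lambda_s-\lambda_t)^2}\Big\}.$$
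The other $p-2$ eigenvalues do not appear in this bound.

The constant 250 has not been optimized, but the dependence on $p/n$ cannot be removed. For $n=p$ and $(s,t)=(p-1,p)$, the limit (3) gives
$$\frac{\Delta g_{(s,t)(s,t)}(H)}{B_{st}}\to\frac25+\frac17+\frac19+\dots+\frac1{2p+1},\tag{4}$$
which grows like $\frac12\log p$.

## 4 Information on $\lambda$

The distribution of $H$ is unchanged when $\Sigma$ is multiplied by a scalar, so one direction in $\mathcal M$ is always lost. The loss on an individual eigenvalue is nevertheless small when many other eigenvalues lie near it. Put
$$K_s=\sum_{t=1}^p\frac1{1+n(\lambda_t/\lambda_s-1)^2}.$$
This is a smoothed count of the eigenvalues within relative distance $n^{-1/2}$ of $\lambda_s$.

**Proposition 5.** *For all $n$, $p$, $\lambda$ and $s$, we have $R_s\le10/K_s$.*

**Corollary 2.** *For all $n$, $p$ and $\lambda$,*
$$\frac1p\sum_{s=1}^pR_s\le\frac{20+30\sqrt n\,\log(\lambda_1/\lambda_p)}p .$$

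If $\lambda_1/\lambda_p$ is bounded and $n=o(p^2)$, the average relative loss tends to zero. This includes the case where $n$ is proportional to $p$.

## 5 Remark

1. The constant in Proposition 2 is optimal over all $(n,p)$, but we have not determined the optimal constant for each $n$. By Propositions 2 and 3, the infimum of $1-R_{st}$ under the restriction $n\ge p$ lies between $1/2$ and $3/5$. We do not know whether the infimum over $p$ and $\lambda$ tends to $\pi/4$ as $n\to\infty$.

2. Proposition 4 gives no bound at $n=p$. We do not know whether the logarithmic growth in (4) is the worst case there.

3. Sheena [14] also asked how $H$ could be used for inference on $\lambda$. Corollary 2 measures how much information it holds. This is a local quantity, relevant when $\Gamma$ is known or when many independent samples share the same $\Sigma$. It does not yield an orthogonally invariant estimator from a single $H$, because every invariant function of $H$ is constant.

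## 6 Appendix

By invariance we take $\Gamma=I$. With respect to Lebesgue measure on $l_1>\dots>l_m>0$ and the invariant measure for $H$, the density of $(l,H)$ is proportional to
$$\prod_i l_i^{(|n-p|-1)/2}\prod_{i<j}(l_i-l_j)\,\exp\Big(-\frac12\sum_iq_il_i\Big),\qquad q_i=h_i^\top\Lambda^{-1}h_i.\tag{5}$$
This is classical for $n\ge p$; see Uhlig [18] for $n<p$. It holds for any positive $\lambda_j$, distinct or not. Note that $q_il_i=|v_i|^2$.

We also write $S=\Lambda^{1/2}ZZ^\top\Lambda^{1/2}$, where $Z$ is a $p\times n$ standard normal matrix with rows $z_1^\top,\dots,z_p^\top$. The $l_i$ are the positive eigenvalues of
$$M=Z^\top\Lambda Z=\sum_j\lambda_jz_jz_j^\top .$$
If $k_i$ are corresponding unit eigenvectors, then, up to the sign of $v_i$,
$$v_i=Zk_i,\qquad v_{si}=z_s^\top k_i.\tag{6}$$
Every $k$ in the kernel of $M$ satisfies $Zk=0$.

### 6.1 Proof of Proposition 1

The scores of $S$ for $\lambda_s$ and $u_{st}$ are
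$$\frac{W_{ss}-n}{2\lambda_s},\qquad \frac{\lambda_t-\lambda_s}{\sqrt{\lambda_s\lambda_t}}\,W_{st}.$$
The scores of $H$ are their conditional expectations given $H$. This proves the equalities in (2).

Let $D=\operatorname{diag}(d_1,\dots,d_p)$ with $d_j=\pm1$. The map $S\mapsto DSD$ preserves the distribution, sends $H$ to $DH$, and multiplies $E[W_{st}\mid H]$ by $d_sd_t$. Averaging over $D$ proves the orthogonality statements.

For the inequalities we use the theorem of Brascamp and Lieb ([5]; see [4] for convex domains). It states that if $e^{-V}$ is a probability density on an open convex set and $\nabla^2V$ is continuous and positive definite, then every smooth $F$ of finite variance satisfies
$$\operatorname{Var}F\le E[\nabla F^\top(\nabla^2V)^{-1}\nabla F].\tag{7}$$

Condition on $H$ and put $\xi_i=\log l_i$. By (5), the density of $\xi$ on $\xi_1>\dots>\xi_m$ is $e^{-V}$ with
$$V=\frac12\sum_i(q_ie^{\xi_i}-\nu_i\xi_i)-\sum_{i<j}\log(1-e^{\xi_j-\xi_i})+\text{const}.\tag{8}$$
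The function $-\log(1-e^{-x})$ has a positive second derivative on $x>0$. Hence $\nabla^2V\ge\frac12\operatorname{diag}(|v_i|^2)$. Also $\partial W_{st}/\partial\xi_i=v_{si}v_{ti}$. Therefore (7) gives
$$\operatorname{Var}(W_{st}\mid H)\le2E[Q_{st}\mid H]$$
for all $s,t$, including $s=t$.

When $n=1$, $H$ is equivalent to the line through the standard normal vector $v_1$. The variable $|v_1|^2$ is independent of this line, and its variance is twice its mean. Hence equality holds. ∎

### 6.2 Proof of Proposition 2

We need two lemmas. The first is proved by a superharmonic comparison, a method familiar from sharp inequalities for conjugate functions (Pichorides [13]).

**Lemma 1.** *Let $f$ be a real rational function with $f(z)=z/\kappa+O(1)$ at infinity, where $\kappa>0$. Suppose that $f$ maps the open upper half-plane into*
$$\Omega=\mathbb C\setminus\{c\in\mathbb R:|c|\ge1\}.$$
*Then*
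$$\int_{\mathbb R}\sqrt{(1-f(y)^2)_+}\;dy\le\frac{\pi\kappa}2 .$$

*Proof.* With the principal square root, put
$$\phi(w)=\operatorname{Re}\sqrt{1-w^2}-|\operatorname{Im}w|.$$
This function is continuous on $\mathbb C$ and equals $\sqrt{(1-w^2)_+}$ on $\mathbb R$. On $\Omega$ it is the minimum of two harmonic functions, so it is superharmonic there.

Writing $w=\sin(\alpha+\mathrm i\beta)$ with $|\alpha|\le\pi/2$, we get $\phi(w)=e^{-|\beta|}\cos\alpha$. Thus $\phi$ is nonnegative and tends to zero at infinity. For $w=f(\mathrm iT)$ and $T\to\infty$ we have $\alpha\to0$ and $e^\beta\sim2T/\kappa$. Hence $T\phi(f(\mathrm iT))\to\kappa/2$.

The function $\phi\circ f$ is superharmonic in the upper half-plane. It is continuous on the closure, with value zero at infinity and at the real poles of $f$. It therefore dominates its Poisson integral:
$$\pi T\,\phi(f(\mathrm iT))\ge\int_{\mathbb R}\frac{T^2}{T^2+y^2}\,\phi(f(y))\,dy .$$
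Let $T\to\infty$ and use monotone convergence. ∎

Now let $C$ be a real symmetric $n\times n$ matrix, let $Y\ne0$ be a real $n\times2$ matrix, and let $\mu_1>\mu_2$. Let $O_\alpha$ be the plane rotation through the angle $\alpha$, and put
$$Y_\alpha=YO_\alpha,\qquad M_\alpha=C+Y_\alpha\operatorname{diag}(\mu_1,\mu_2)Y_\alpha^\top .$$
By Rellich's theorem ([9], Chapter II, §6), $M_\alpha$ has eigenvalues $y_i(\alpha)$ and orthonormal eigenvectors $k_i(\alpha)$, $1\le i\le n$, that are real analytic in $\alpha$. Put $(a_i,b_i)^\top=Y_\alpha^\top k_i(\alpha)$.

**Lemma 2.** *With the convention $0/0=0$,*
$$\frac1\pi\int_0^\pi\sum_{i=1}^n\frac{a_i^2b_i^2}{a_i^2+b_i^2}\,d\alpha\le\frac18\operatorname{tr}Y^\top Y .$$

*Proof.* Put $\delta=(\mu_1-\mu_2)/2$, $J=\operatorname{diag}(1,-1)$ and $M_*=C+\frac12(\mu_1+\mu_2)YY^\top$. Then $M_\alpha=M_*+\delta Y_\alpha JY_\alpha^\top$. Define
$$G(z)=Y^\top(z-M_*)^{-1}Y,\qquad f(z)=\frac{1+\delta^2\det G(z)}{\delta\operatorname{tr}G(z)} .$$
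The $2\times2$ matrix $G(z)$ is symmetric. For any $2\times2$ matrix $K$,
$$\frac{\det(z-M_*-\delta YKY^\top)}{\det(z-M_*)}=1-\delta\operatorname{tr}(KG(z))+\delta^2\det K\det G(z).\tag{9}$$

*Step 1: $f$ satisfies the assumptions of Lemma 1 with $\kappa=\delta\operatorname{tr}Y^\top Y$.* The expansion at infinity follows from $G(z)=Y^\top Y/z+O(z^{-2})$. If $\operatorname{Im}z>0$, then $\operatorname{Im}\operatorname{tr}G(z)<0$, so $f(z)$ is finite. Suppose that $f(z)=c$ is real with $|c|\ge1$. The Hermitian matrix
$$K=\begin{pmatrix}c&\mathrm i\sqrt{c^2-1}\\-\mathrm i\sqrt{c^2-1}&c\end{pmatrix}$$
has $\det K=1$ and $\operatorname{tr}(KG)=c\operatorname{tr}G$. By (9), the Hermitian matrix $M_*+\delta YKY^\top$ then has the non-real eigenvalue $z$, which is impossible.

*Step 2: almost every level is reached at most twice.* Taking $K=O_\alpha JO_\alpha^\top$ in (9), we obtain
$$\prod_i(y-y_i(\alpha))=A_0(y)+A_1(y)\cos2\alpha+A_2(y)\sin2\alpha,$$
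where the $A_j$ are polynomials and $A_0$ is monic. Let $\mathcal E$ be the finite set consisting of the zeros of $A_0$, the zeros of $\operatorname{tr}G$, and the eigenvalues of $M_*$. For $y\notin\mathcal E$, the right side has at most two zeros in $\alpha\in[0,\pi)$, counted with multiplicity. So at most two pairs $(i,\alpha)$ satisfy $y_i(\alpha)=y$.

*Step 3: the eigenvalue determines the ratio $a_i^2:b_i^2$.* Suppose $y=y_i(\alpha)\notin\mathcal E$, and put $\zeta=(a_i,b_i)^\top$. The eigenvalue equation gives $k_i=\delta(y-M_*)^{-1}Y_\alpha J\zeta$. Hence $\zeta\ne0$ and
$$TJ\zeta=\zeta,\qquad T=\delta O_\alpha^\top G(y)O_\alpha .$$
The real symmetric matrix $T$ satisfies $T^2-(\operatorname{tr}T)T+(\det T)I=0$. Evaluating this quadratic form at $J\zeta$ gives
$$(1+\det T)(a_i^2+b_i^2)=(\operatorname{tr}T)(a_i^2-b_i^2).$$
That is,
$$f(y_i(\alpha))=\frac{a_i^2-b_i^2}{a_i^2+b_i^2}.\tag{10}$$

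*Step 4: change of variables.* First-order perturbation gives $|y_i'|=|k_i^\top M_\alpha'k_i|=4\delta|a_ib_i|$. With (10), this yields
$$\frac{a_i^2b_i^2}{a_i^2+b_i^2}=\frac{|y_i'(\alpha)|}{8\delta}\sqrt{1-f(y_i(\alpha))^2}$$
whenever $y_i(\alpha)\notin\mathcal E$. A nonconstant branch meets $\mathcal E$ at only finitely many $\alpha\in[0,\pi]$. A constant branch has $a_ib_i=0$ and contributes nothing. By Step 2 and Lemma 1,
$$\int_0^\pi\sum_i\frac{a_i^2b_i^2}{a_i^2+b_i^2}\,d\alpha\le\frac2{8\delta}\int_{\mathbb R}\sqrt{(1-f(y)^2)_+}\,dy\le\frac\pi8\operatorname{tr}Y^\top Y .\qquad∎$$

We now prove the proposition. Apply Lemma 2 with
$$Y=(z_s,z_t),\qquad(\mu_1,\mu_2)=(\lambda_s,\lambda_t),\qquad C=\sum_{j\ne s,t}\lambda_jz_jz_j^\top .$$
Replacing $Y$ by $Y_\alpha$ does not change the distribution of $Z$. For each $\alpha$, the positive eigenvalues of $M_\alpha$ are almost surely simple, and its kernel contributes nothing to the sum. Taking expectations and using (6), we get
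$$EQ_{st}\le E\sum_{i=1}^m\frac{v_{si}^2v_{ti}^2}{v_{si}^2+v_{ti}^2}\le\frac18E\operatorname{tr}Y^\top Y=\frac n4 .\tag{11}$$
By (2), $R_{st}\le1/2$. The statement on quadratic forms follows because both metrics are diagonal on the tangent space of $\mathcal A$.

It remains to discuss equality. If $(n,p)=(1,2)$, Proposition 1 gives $R_{12}=2EQ_{12}=1/2$. If $p\ge3$, the first inequality in (11) is strict, since almost surely no component of $v_1$ vanishes.

Finally let $p=2$ and $n\ge2$. The Hessian of (8) is $\frac12\operatorname{diag}(|v_1|^2,|v_2|^2)$ plus a positive multiple of $(1,-1)^\top(1,-1)$. Dropping the second term strictly increases the integrand in (7) unless
$$v_{11}v_{21}/|v_1|^2=v_{12}v_{22}/|v_2|^2 .$$
These two numbers are almost surely nonzero, and they have opposite signs by the orthogonality of $H$. Hence the bound on $R_{12}$ in (2) is strict. ∎

### 6.3 Proof of Proposition 3

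(i) The limiting distribution in this regime is known from [16]. We also need the conditional variances. Fix $Z$ of rank $p$. For each $i\le p$, the exterior power $\wedge^iM$, divided by $\lambda_1\cdots\lambda_i$, converges to the rank-one matrix
$$(z_1\wedge\dots\wedge z_i)(z_1\wedge\dots\wedge z_i)^\top .$$
Hence $l_i/\lambda_i$ has a positive limit, and $k_1,\dots,k_p$ converge up to sign to the Gram–Schmidt orthonormalization of $z_1,\dots,z_p$.

By (6), $v_i$ converges up to sign to the $i$th column $\tau_i$ of the lower triangular Bartlett factor of $W$. Its entries are independent, with $\tau_{ji}=0$ for $j<i$, $\tau_{ii}^2\sim\chi^2_{n-i+1}$, and $\tau_{ji}\sim N(0,1)$ for $j>i$. In particular $|\tau_i|^2\sim\chi^2_{\nu_i}$ is independent of the Dirichlet vector $(\tau_{ji}^2/|\tau_i|^2)_{j\ge i}$.

By (5), the conditional density of $r_i=|v_i|^2$ given $H$ is proportional to
$$\prod_ir_i^{\nu_i/2-1}e^{-r_i/2}\prod_{i<j}\Big(1-\frac{q_ir_j}{q_jr_i}\Big)_+ .$$
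For our fixed $Z$ and $i<j$, we have $q_i/q_j=|v_i|^2l_j/(|v_j|^2l_i)\to0$. By dominated convergence, the conditional covariance matrix of $(r_i)$ tends to $\operatorname{diag}(2\nu_i)$. The ratios $v_{si}v_{ti}/|v_i|^2$ are functions of $H$, so
$$\operatorname{Var}(W_{st}\mid H)\to\sum_i2\nu_i\frac{\tau_{si}^2\tau_{ti}^2}{|\tau_i|^4}.$$
This holds also for $s=t$. Fatou's lemma and the independence above give
$$\liminf E\operatorname{Var}(W_{st}\mid H)\ge2E\sum_i\frac{\tau_{si}^2\tau_{ti}^2}{|\tau_i|^2}=\lim2EQ_{st},$$
where the last equality uses $Q_{st}\le|z_s|^2$. So (2) is sharp in the limit.

For $s<t$, the Dirichlet moments show that $E[\tau_{si}^2\tau_{ti}^2/|\tau_i|^2]$ equals $1/(\nu_i+2)$ for $i<s$, equals $(n-s+1)/(\nu_s+2)$ for $i=s$, and vanishes for $i>s$. This gives (3).

(ii) The quantity $E\operatorname{Var}(W_{12}\mid H)$ is scale invariant, and by (5) it is continuous in $\lambda$. We may therefore compute it at $\Lambda=I$. There
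$$W_{12}=\tfrac12(l_1-l_2)\sin2\alpha,$$
where the angle $\alpha$ of $h_1$ is uniform and independent of $l$. We put $l_2=0$ if $n=1$.

On the other hand, $W_{12}=z_1^\top z_2$ is distributed as $\chi_n$ times an independent standard normal variable. Computing $E|W_{12}|$ in both ways gives $E(l_1-l_2)=\sqrt{2\pi}\,E\chi_n$. Hence
$$E\{E[W_{12}\mid H]^2\}=\tfrac18\{E(l_1-l_2)\}^2=\tfrac\pi4(E\chi_n)^2 .$$
Divide by $\operatorname{Var}W_{12}=n$. ∎

### 6.4 Proof of Proposition 4

We compare the given model with models in which $\lambda_s$ and $\lambda_t$ are closer together. In Steps 1 and 2 we condition on the $z_j$ with $j\ne s,t$, and put
$$C=\sum_{j\ne s,t}\lambda_jz_jz_j^\top,\qquad C_0=\sum_{j\ne s,t}z_jz_j^\top,\qquad Y=(z_s,z_t).$$
For distinct positive $\theta,\theta'$, let $\Theta=\operatorname{diag}(\theta,\theta')$. Write $E_{\theta,\theta'}$ for expectation over $Y$ when $M=C+Y\Theta^{-1}Y^\top$.

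For a unit vector $k$ with $\zeta=Y^\top k\ne0$, write $\Theta^{-1}\zeta=\rho\,\omega$, where $\rho>0$ and $\omega=(\cos\psi,\sin\psi)^\top$. Put
$$\omega_\perp=(-\sin\psi,\cos\psi)^\top,\qquad a=\omega^\top\Theta\omega,\qquad b=\omega_\perp^\top\Theta\omega,\qquad N=\rho|b| .$$
Then $a$ lies between $\theta$ and $\theta'$, and $\zeta=\rho(a\omega+b\omega_\perp)$. We have
$$b^2=(a-\theta)(\theta'-a),\qquad \rho N=\Big|\frac1\theta-\frac1{\theta'}\Big|\,|\zeta_1\zeta_2|,\qquad |Zk|^2=k^\top C_0k+\rho^2a^2+N^2 .\tag{12}$$
Define
$$w(k,\rho,a,N)=\frac{\rho^2}{k^\top C_0k+\rho^2a^2+N^2}.$$
A subscript $i$ denotes the value at $k=k_i$. In the given model, (6) and (12) show that
$$(\lambda_s-\lambda_t)^2Q_{st}=\sum_iw_iN_i^2 .\tag{13}$$

*Step 1: an integral formula.* Let $P=I-kk^\top$. A unit vector $k$ is an eigenvector of $M$ if and only if $PMk=0$. For fixed $k$, the vector $\zeta$ is standard normal. The vectors $x=PY\omega$ and $y=PY\omega_\perp$ are standard normal in $k^\perp$, independent of each other and of $\zeta$. Moreover
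$$PMk=PCk+\rho x .$$
At a zero, the derivative of $k\mapsto PMk$ along the sphere is the restriction $L$ of $P(M-\ell)P$ to $k^\perp$, where $\ell=k^\top Ck+\rho^2a$.

The set $\{(Y,k):PMk=0,\ \zeta\ne0\}$ is a smooth manifold, because the equation can be solved for $x$. The area formula for its projection onto $Y$ gives the Kac–Rice identity (see [3], Chapter 6, for the method). For nonnegative $\Phi(k,\rho,a,N)$ that is even in $k$, it reads
$$E_{\theta,\theta'}\sum_i\Phi_i=\frac12\int_{S^{n-1}}\!\int_{\mathbb R^2}\Phi\,\varphi_2(\zeta)\,\rho^{1-n}\varphi_{n-1}(x)\,E_y|\det L|\;d\zeta\,dk .\tag{14}$$
Here $x=-PCk/\rho$, $\varphi_d$ is the standard normal density in dimension $d$, and the factor $1/2$ accounts for $\pm k_i$. For $n=1$, empty determinants and $\varphi_0$ equal one.

The identity
$$\Theta^{-1}=\frac1a\omega\omega^\top+\frac a{\theta\theta'}\Big(\omega_\perp-\frac ba\omega\Big)\Big(\omega_\perp-\frac ba\omega\Big)^\top$$
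gives, on $k^\perp$,
$$L=A+\frac a{\theta\theta'}\Big(y-\frac bax\Big)\Big(y-\frac bax\Big)^\top,\qquad A=PCP+\frac{xx^\top}a-\ell .$$
The matrix $A$ depends only on $(k,\rho,a)$. By (12), $\theta'=a+b^2/(a-\theta)$. Therefore
$$\theta\theta'\det L=\theta\theta'\det A+a\Big(y-\frac bax\Big)^\top(\operatorname{adj}A)\Big(y-\frac bax\Big)=c_0+c_1b+c_2b^2,$$
where the coefficients depend on $(k,\rho,a,\theta,y)$ but not on $\theta'$. The coefficients $c_0,c_2$ are even in $y$, and $c_1$ is odd. Hence
$$\theta\theta'E_y|\det L|=\Psi(|b|),\qquad \Psi(b)=E_y\max\{|c_0+c_2b^2|,\ |c_1b|\}.$$

Finally, $d\zeta=\theta\theta'\rho\,d\rho\,d\psi$ and $|da/d\psi|=2|b|$, and four values of $\psi$ give each $a$. From now on $b$ denotes the positive root in (12). Formula (14) becomes
$$E_{\theta,\theta'}\sum_i\Phi_i=\int_{a\text{ between }\theta,\theta'}\Phi(k,\rho,a,\rho b)\,\frac{e^{-\rho^2b^2/2}}b\,\Psi(b)\,d\mu,\tag{15}$$
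where
$$d\mu=(2\pi)^{-1}\rho^{2-n}\varphi_{n-1}(x)\,e^{-\rho^2a^2/2}\,dk\,d\rho\,da .$$
The measure $\mu$ does not depend on $\Theta$, and the function $\Psi$ does not depend on $\theta'$.

*Step 2: comparison.* Let $\{\theta,\theta'\}=\{1/\lambda_s,1/\lambda_t\}$. Either order may be used, since interchanging $\theta,\theta'$ and the columns of $Y$ leaves $M,\rho,a,N$ unchanged. Consider the part of (15) where $a$ is closer to $\theta$ than to $\theta'$. For $j=1,2$ put
$$\theta_j=\theta'+\frac j6(\theta-\theta'),\qquad b_j=\sqrt{(a-\theta)(\theta_j-a)} .$$
Then $a$ lies between $\theta$ and $\theta_j$, and
$$b_j^2=b^2\Big(1-\frac{j\eta}6\Big),\qquad\eta=\frac{\theta'-\theta}{\theta'-a}\in[1,2].$$
In particular $b^2=2b_1^2-b_2^2$ and $b\le2b_1$. It follows that
$$\Psi(b)\le2\Psi(b_1)+\Psi(b_2).$$
Since $b^2-b_j^2\ge jb^2/6$, we also have
$$\rho^2b^2e^{-\rho^2b^2/2}\le\frac{12}{ej}\,e^{-\rho^2b_j^2/2}.$$
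Both $1/b$ and $w(k,\rho,a,\rho b)$ increase when $b$ is replaced by $b_j$. By (15), the part of $E_{\theta,\theta'}\sum_iw_iN_i^2$ under consideration is therefore at most
$$\frac{24}eE_{\theta,\theta_1}\sum_iw_i+\frac6eE_{\theta,\theta_2}\sum_iw_i .\tag{16}$$
The other part satisfies the same bound with $\theta$ and $\theta'$ interchanged.

*Step 3: the comparison models.* In each model appearing in (16), both entries of $\Theta^{-1}$ are at most $\lambda_s$. Thus
$$w_i\le\lambda_s^2\,|\zeta_i|^2/|Zk_i|^2,\qquad \zeta_i=Y^\top k_i .$$
Let $\sigma$ be the $m$th singular value of $Z$. The $k_i$ are orthonormal and lie in the row space of $Z$, so $|Zk_i|\ge\sigma$. Hence
$$\sum_iw_i\le\lambda_s^2\min\Big\{n,\ \frac{|z_s|^2+|z_t|^2}{\sigma^2}\Big\}.$$
Put $d=|\sqrt n-\sqrt p|$. Theorem II.13 of Davidson and Szarek [6] gives $\Pr(\sigma\le d-r)\le e^{-r^2/2}$ for $r>0$. Taking $r=d/2$ and now averaging over all of $Z$, we get
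$$E\sum_iw_i\le\lambda_s^2\Big(\frac{8n}{d^2}+ne^{-d^2/8}\Big)\le\frac{11\,n\lambda_s^2}{d^2}.$$
By (13) and (16), $(\lambda_s-\lambda_t)^2EQ_{st}\le(660/e)\,n\lambda_s^2/d^2$. Then (2) gives
$$\Delta g_{(s,t)(s,t)}(H)\le\frac{2(\lambda_s-\lambda_t)^2}{\lambda_s\lambda_t}EQ_{st}\le\frac{660}e\cdot\frac n{d^2}\cdot\frac{2\lambda_s}{\lambda_t}\le250\,\frac n{d^2}\,B_{st}.\qquad∎$$

### 6.5 Proof of Proposition 5

Fix $s$. For $t\ne s$ put $r_t=\lambda_t/\lambda_s$. Rotate all the $h_i$ in the $(s,t)$ coordinate plane, keeping $l$ fixed. A constant multiple $\mathcal D$ of the generator of this rotation acts by
$$\mathcal Dv_{si}=r_tv_{ti},\qquad\mathcal Dv_{ti}=-v_{si},\qquad\mathcal D|v_i|^2=-2(1-r_t)v_{si}v_{ti}.$$
The rotation preserves the invariant measure for $H$, and $\mathcal D$ applied to the logarithm of (5) is $(1-r_t)W_{st}$. Hence
$$E[\mathcal DF_t+(1-r_t)F_tW_{st}]=0\qquad\text{for}\qquad F_t=\sum_i\frac{v_{si}^3v_{ti}}{|v_i|^2}.$$
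Written out, this is
$$EQ_{ss}=3r_tEQ_{st}+(1-r_t)\,E\Big[2\sum_i\frac{v_{si}^4v_{ti}^2}{|v_i|^4}+F_tW_{st}\Big].$$
The sum inside the bracket lies between $0$ and $Q_{st}$. With $\epsilon_t=|1-r_t|$, we obtain
$$EQ_{ss}\le3(1+\epsilon_t)EQ_{st}+\epsilon_tE|F_tW_{st}|.\tag{17}$$

Put $\beta_t=(1+n\epsilon_t^2)^{-1}$, so that $K_s=1+\sum_{t\ne s}\beta_t$. We have
$$3(1+\epsilon_t)\beta_t\le4,\qquad\beta_t^2\epsilon_t^2\le\beta_t/n .$$
Multiply (17) by $\beta_t$, sum over $t\ne s$, and add $EQ_{ss}$ to both sides. By (1),
$$K_sEQ_{ss}\le4n+E\sum_{t\ne s}\beta_t\epsilon_t|F_tW_{st}| .$$

The Cauchy–Schwarz inequality gives $F_t^2\le Q_{ss}Q_{st}$, and therefore $\sum_{t\ne s}F_t^2\le Q_{ss}W_{ss}$. Also $E[W_{ss}W_{st}^2]=n(n+2)$ for $t\ne s$. Two more applications of the same inequality give
$$E\sum_{t\ne s}\beta_t\epsilon_t|F_tW_{st}|\le(EQ_{ss})^{1/2}\Big(n(n+2)\sum_{t\ne s}\beta_t^2\epsilon_t^2\Big)^{1/2}\le\{(n+2)K_sEQ_{ss}\}^{1/2}.$$
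Thus $X=K_sEQ_{ss}/n$ satisfies $X\le4+\sqrt{3X}$, which implies $X<10$. By (2), $R_s\le10/K_s$. ∎

### 6.6 Proof of Corollary 2

Cover $[\lambda_p,\lambda_1]$ by consecutive intervals of the form $[c,(1+n^{-1/2})c)$. Since $\log(1+x)\ge x\log2$ on $[0,1]$, at most
$$1+\frac{\sqrt n\,\log(\lambda_1/\lambda_p)}{\log2}$$
intervals are needed. If an interval contains $j$ eigenvalues, each of them has $K_s\ge j/2$. By Proposition 5, the interval contributes at most 20 to $\sum_sR_s$. The result follows from $20/\log2<30$. ∎

## References

[1] S. Amari. Differential geometry of curved exponential families – curvatures and information loss. *Ann. Statist.* 10 (1982), 357–385.

[2] T. W. Anderson. Asymptotic theory for principal component analysis. *Ann. Math. Statist.* 34 (1963), 122–148.

[3] J.-M. Azaïs and M. Wschebor. *Level Sets and Extrema of Random Processes and Fields.* Wiley, 2009.

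[4] S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geom. Funct. Anal.* 10 (2000), 1028–1052.

[5] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976), 366–389.

[6] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, Vol. I, North-Holland, 2001, 317–366.

[7] B. Efron. Defining the curvature of a statistical problem (with applications to second order efficiency). *Ann. Statist.* 3 (1975), 1189–1242.

[8] J. Fan, D. Wang, K. Wang and Z. Zhu. Distributed estimation of principal eigenspaces. *Ann. Statist.* 47 (2019), 3009–3031.

[9] T. Kato. *Perturbation Theory for Linear Operators*, 2nd ed. Springer, 1976.

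[10] O. Ledoit and S. Péché. Eigenvectors of some large sample covariance matrix ensembles. *Probab. Theory Related Fields* 151 (2011), 233–264.

[11] R. Monasson and D. Villamaina. Estimating the principal components of correlation matrices from all their empirical eigenvectors. arXiv:1503.00287, 2015.

[12] D. Paindaveine, J. Remy and T. Verdebout. Testing for principal component directions under weak identifiability. *Ann. Statist.* 48 (2020), 324–345.

[13] S. K. Pichorides. On the best values of the constants in the theorems of M. Riesz, Zygmund and Kolmogorov. *Studia Math.* 44 (1972), 165–179.

[14] Y. Sheena. Inference on the eigenvalues of the covariance matrix of a multivariate normal distribution –geometrical view–. arXiv:1211.5733, 2012.

[15] T. Sugiyama. On the distribution of the latent vectors for principal component analysis. *Ann. Math. Statist.* 36 (1965), 1875–1876.

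[16] A. Takemura and Y. Sheena. Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94 (2005), 271–299.

[17] D. E. Tyler. Statistical analysis for the angular central Gaussian distribution on the sphere. *Biometrika* 74 (1987), 579–589.

[18] H. Uhlig. On singular Wishart and singular multivariate beta distributions. *Ann. Statist.* 22 (1994), 395–405.

[19] M. Wahl. Lower bounds for invariant statistical models with applications to principal component analysis. arXiv:2005.06869, 2020.
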